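# SHARP LIMITS OF SECOND ORDER SYMMETRIC DUALITY FOR CONVEX-CONCAVE POLYNOMIALS WITH CONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Mond-Weir and Wolfe type second order symmetric dual pairs of Kim, Lee and Lee [12] can be improved when the $i$-th kernel is a convex-concave polynomial of degree at most $d_i$, with $d_i$ even. Weak duality with a common weight holds for all such kernels if and only if the coefficient $1/2$ of the $i$-th second order term is replaced by at least $d_i(d_i+2)/16$. If some $d_i\ge4$, the Wolfe type pair with these coefficients gives the best bounds on the weighted minimax value that follow from the derivatives of order at most two at one point of the cones. This optimality does not extend to orders $3\le\nu<d$, even for one convex objective of even degree at most $d$ on $\mathbb R^n_+$. At those orders, Lagrangian bounds can miss the best estimate of the optimality gap by an arbitrarily large factor, and that estimate is NP-hard to approximate within $2^{n^\alpha}$ for any fixed $\alpha$.

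2020 *Mathematics Subject Classification*: 90C29, 90C46, 90C60.

*Key words and phrases*: Nondifferentiable multiobjective programming, Second order symmetric duality, Convex polynomials, Lower bounds.

## 1. Introduction

Symmetric dual programs go back to Dorn [8] in the quadratic case and to Dantzig et al. [7] for convex-concave kernels. Bazaraa and Goode [3] replaced the orthants by closed convex cones. Mangasarian [13] added second and higher order terms to the dual, and Mond [14] proposed a second order convexity condition under which weak duality survives. Bector and Chandra [4] treated second order symmetric pairs of Mond-Weir type. The usual reason given for such terms is that they can tighten the bound obtained at a given point.

In the multiobjective case, Suneja et al. [20] attached a separate second order term to each objective. Kim, Lee and Lee [12] chose a different model for problems with support functions and cone constraints. Each objective keeps its own direction, but the second order terms are pooled into one weighted sum, which is subtracted from every objective. Further models over cones appear in [1, 10], and a higher order model in [11]. These works obtain weak duality from generalized convexity assumptions of second or higher order. Zălinescu [24] showed that several second order assumptions of this kind are very restrictive.

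Convex polynomials are a natural class on which to test such models. Ahmadi et al. [2, Lemma 5] bounded a convex polynomial below by its second order expansion with a reduced quadratic term. Slot et al. [19] used this estimate, with the factor $1/(4d^2)$, to minimize convex polynomials approximately in polynomial time. Recently, ter Voert and de Klerk [23] found the best constant in the integral inequality behind it. We know of no earlier result that identifies an optimal second order dual for this class, or that rules out such a dual at higher orders.

In this paper, we allow arbitrary coefficients in the second order terms of [12]. Section 3 finds exactly which coefficients give weak duality for convex-concave polynomials. It also shows that, with the coefficient $1/2$, the weighted objective of a feasible Wolfe dual is unbounded whenever the weighted kernel has degree at least four in the first variable. Section 4 proves that the Wolfe type pair with the least admissible coefficients is optimal among all bounds based on second order data at one point. The comparison is with the worst function consistent with the data, as in Nemirovsky and Yudin [16]. Section 5 proves two lower bounds for higher orders, one unconditional and one assuming $\mathrm P\ne\mathrm{NP}$. Section 6 lists special cases.

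## 2. Preliminaries

Throughout, the following data are fixed.

(i) $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ are closed convex cones with nonempty interiors.

(ii) $K\subset\mathbb R^k$ is a pointed closed convex cone containing $\mathbb R^k_+$, and $e=(1,\dots,1)^T\in\mathbb R^k$.

(iii) $B_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$, $i=1,\dots,k$, are nonempty compact convex sets.

(iv) $d_1,\dots,d_k$ are positive even integers.

**Definition 2.1.** The positive polar of a cone $C$ is $C^*=\{z: x^Tz\ge0\text{ for all }x\in C\}$. The support function of a compact convex set $B$ is $s(x|B)=\max_{z\in B}x^Tz$. A feasible point of a vector minimization problem is *$K$-weakly efficient* if its value does not exceed another feasible value by an element of $\operatorname{int}K$. For maximization the order is reversed.

Put
$$\Lambda=\{\lambda\in\operatorname{int}K^*:\lambda^Te=1\},\qquad \overline\Lambda=\{\lambda\in K^*:\lambda^Te=1\}.$$
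The set $\Lambda$ is nonempty because $K$ is pointed. Since $K^*\subset\mathbb R^k_+$, its elements are positive vectors and $\overline\Lambda$ is compact.

**Definition 2.2.** The class $\mathcal P$ consists of the polynomial maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ such that, for each $i$,

(i) $f_i(\cdot,y)$ is convex on $\mathbb R^n$ and has degree at most $d_i$ for every $y\in C_2$,

(ii) $f_i(x,\cdot)$ is concave on $\mathbb R^m$ and has degree at most $d_i$ for every $x\in C_1$.

For $f\in\mathcal P$ we write $F_i(x,y)=f_i(x,y)+s(x|B_i)-s(y|D_i)$.

The extremal kernels constructed below have total degree at most $d_i$ and are convex-concave on the whole space. Our results therefore also hold for that smaller class. We put
$$\gamma(d)=\frac4{d(d+2)},\qquad \kappa(d)=\frac{d(d+2)}{16},\qquad \gamma_i=\gamma(d_i),\qquad\kappa_i=\kappa(d_i),$$
so that $4\gamma_i\kappa_i=1$.

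The first lemma is the sharp form of the estimate in [2]. It is an instance of the classical extremal property of kernel polynomials [21, Chapter III], and we claim no novelty for it.

**Lemma 2.1.** *Let $d\ge2$ be even. Every convex polynomial $\psi$ on $\mathbb R$ of degree at most $d$ satisfies*
$$\psi(1)\ge\psi(0)+\psi'(0)+\gamma(d)\psi''(0).$$
*There is a convex polynomial $\omega_d$ of degree $d$ with $\omega_d(0)=\omega_d'(0)=0$, $\omega_d''(0)=1$ and $\omega_d(1)=\gamma(d)$.*

*Proof.* Let $N=d/2$, and let $\Pi$ be the Legendre polynomial of degree $N$ on $[0,1]$ with $\Pi(0)=1$. It is orthogonal to all polynomials of lower degree, and $\Pi'(0)=-N(N+1)=-1/\gamma(d)$. If $\deg q\le N-1$, integration by parts gives
$$\int_0^1(1-t)\Pi'(t)q(t)\,dt=-q(0).$$
Taking $q=\Pi'$ yields $\int_0^1(1-t)\Pi'(t)^2dt=1/\gamma(d)$. The Cauchy-Schwarz inequality then gives
$$\int_0^1(1-t)q(t)^2dt\ge\gamma(d)q(0)^2,$$
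with equality for $q=\Pi'$.

The nonnegative polynomial $\psi''$ is a sum of such squares, and $\psi(1)-\psi(0)-\psi'(0)=\int_0^1(1-t)\psi''(t)\,dt$. This proves the inequality. For the last assertion take $\omega_d''=(\Pi'/\Pi'(0))^2$. ■

**Lemma 2.2.** *For each $d\ge2$ there is $\varepsilon_d>0$ with the following property. If $\phi$ is a convex polynomial on $\mathbb R^n$ with homogeneous parts $\phi_0,\dots,\phi_d$, then*
$$\phi(x)\ge\phi_0+\phi_1(x)+\varepsilon_d|\phi_l(x)|,\qquad x\in\mathbb R^n,\quad 2\le l\le d.$$

*Proof.* The integral $\int_0^1(1-t)|q(t)|\,dt$ is a norm on the polynomials of degree at most $d-2$. So it is at least a constant $\varepsilon_d>0$ times the modulus of each coefficient of $q$. Apply this to the nonnegative polynomial
$$q(t)=\frac{d^2}{dt^2}\phi(tx)=\sum_{l=2}^d l(l-1)\phi_l(x)t^{l-2}.\qquad ■$$

## 3. Mond-Weir and Wolfe Type Symmetric Duality

Let $c\in\mathbb R^k_+$. For primal variables $(x,y,\lambda,w,p)$ and dual variables $(u,v,\lambda,z,r)$, where $w_i,p_i\in\mathbb R^m$ and $z_i,r_i\in\mathbb R^n$, write
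$$a=\sum_{i=1}^k\lambda_i[\nabla_yf_i(x,y)-w_i+\nabla_{yy}f_i(x,y)p_i],$$
$$b=\sum_{i=1}^k\lambda_i[\nabla_xf_i(u,v)+z_i+\nabla_{xx}f_i(u,v)r_i].$$
Define $P^M,Q^M\in\mathbb R^k$ by
$$P^M_j=f_j(x,y)+s(x|B_j)-y^Tw_j-\sum_{i=1}^k\lambda_ic_i\,p_i^T\nabla_{yy}f_i(x,y)p_i,$$
$$Q^M_j=f_j(u,v)-s(v|D_j)+u^Tz_j-\sum_{i=1}^k\lambda_ic_i\,r_i^T\nabla_{xx}f_i(u,v)r_i.$$

The Mond-Weir type pair is

$(\mathbf{MP}_c)$ Minimize $P^M$ subject to $y^Ta\ge0$ and
$$-a\in C_2^*,\quad x\in C_1,\quad w_i\in D_i,\quad\lambda\in\Lambda,\tag{1}$$

$(\mathbf{MD}_c)$ Maximize $Q^M$ subject to $u^Tb\le0$ and
$$b\in C_1^*,\quad v\in C_2,\quad z_i\in B_i,\quad\lambda\in\Lambda.\tag{2}$$

The Wolfe type pair is

$(\mathbf{WP}_c)$ Minimize $P^W=P^M-(y^Ta)e$ subject to (1),

$(\mathbf{WD}_c)$ Maximize $Q^W=Q^M-(u^Tb)e$ subject to (2).

For $c=e/2$ these are the four programs of [12]. Replacing $f$ by $\tilde f(y,x)=-f(x,y)$ and exchanging $(C_1,B_i)$ with $(C_2,D_i)$ exchanges primal and dual and reverses the signs of the objectives. We refer to this as *symmetry*.

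**Theorem 3.1.** (Weak Duality). *Fix $\lambda\in\Lambda$. For either pair, with primal objective $P$ and dual objective $Q$, the following are equivalent:*

(i) *$c_i\ge d_i(d_i+2)/16$ for $i=1,\dots,k$;*

(ii) *$Q-P\notin\operatorname{int}K$ for every $f\in\mathcal P$ and all primal and dual feasible solutions with weight $\lambda$.*

*Under* (i), *such solutions satisfy $\lambda^TQ\le\lambda^TF(x,v)\le\lambda^TP$.*

*Proof.* Assume (i), and let $(u,v,\lambda,z,r)$ satisfy (2). Put $g_i=\nabla_xf_i(u,v)$ and $H_i=\nabla_{xx}f_i(u,v)\succeq0$. For $x\in\mathbb R^n$ and $h=x-u$, Lemma 2.1 applied to $t\mapsto f_i(u+th,v)$ gives
$$f_i(x,v)\ge L_i(x):=f_i(u,v)+g_i^Th+\gamma_ih^TH_ih.\tag{3}$$
Expanding $\gamma_i(h-2\kappa_ir_i)^TH_i(h-2\kappa_ir_i)\ge0$ and using (i), we obtain
$$L_i(x)\ge f_i(u,v)+h^T(g_i+H_ir_i)-c_ir_i^TH_ir_i.$$
Summing with the weights $\lambda_i$ yields
$$\sum_{i=1}^k\lambda_i[L_i(x)+x^Tz_i-s(v|D_i)]-x^Tb\ge\lambda^TQ^W,\qquad x\in\mathbb R^n.\tag{4}$$
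We have $x^Tz_i\le s(x|B_i)$, and $x^Tb\ge0$ if $x\in C_1$. Hence $\lambda^TF(x,v)\ge\lambda^TQ^W$ on $C_1$. If also $u^Tb\le0$, then $\lambda^TQ^W\ge\lambda^TQ^M$.

Symmetry gives $\lambda^TF(x,v)\le\lambda^TP$ for both pairs. Since $\lambda$ is positive on $\operatorname{int}K$, (ii) follows.

Conversely, suppose that $c_j<\kappa_j$. Choose $h\in C_1\setminus\{0\}$ and $\ell\in\mathbb R^n$ with $\ell^Th=1$. Choose $z_i\in B_i$ with $h^Tz_i=s(h|B_i)$, and any $w_i\in D_i$. Set
$$\psi_j(t)=\omega_{d_j}(t)-\gamma_jt-\lambda_j\gamma_jt,\qquad\psi_i(t)=-\lambda_j\gamma_jt\quad(i\ne j),$$
$$f_i(x,y)=\psi_i(\ell^Tx)-z_i^Tx+w_i^Ty.$$
Then $f\in\mathcal P$. At the primal point $(h,0,\lambda,w,0)$ we have $a=0$ and $P=-\lambda_j\gamma_je$.

Take $r_j=2\gamma_jh$ and $r_i=0$ for $i\ne j$. Since $\sum_i\lambda_i\psi_i'(0)=-2\lambda_j\gamma_j$, the dual point $(0,0,\lambda,z,r)$ has $b=0$ and $Q=-4\lambda_jc_j\gamma_j^2e$. Both points are feasible for both types, and
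$$Q-P=\lambda_j\gamma_j(1-c_j/\kappa_j)\,e\in\operatorname{int}K.\qquad■$$

**Remark 3.1.** Convexity of each $f_i$ cannot be weakened to convexity of $\lambda^Tf$. Let $C_1=C_2=\mathbb R$, $K=\mathbb R^2_+$, $B_i=D_i=\{0\}$, $f=(3x^2/2,-x^2/2)$ and $\lambda=c=e/2$. Then $\lambda^Tf=x^2/2$, and $0$ is a primal value. But $u=v=0$, $(r_1,r_2)=(1,3)$ is dual feasible with value $3e/2$. In particular, the invexity hypotheses of [12, Theorems 3.1 and 4.1] must be read with a separate direction for each objective.

The larger coefficients create no gap at saddle points, as the following standard argument shows.

**Theorem 3.2.** (Strong Duality). *Let $f\in\mathcal P$ and $\lambda\in\Lambda$, and let $(\bar x,\bar y)$ be a saddle point of $\lambda^TF$ on $C_1\times C_2$. Then there are $\bar w,\bar z$ such that $(\bar x,\bar y,\lambda,\bar w,0)$ and $(\bar x,\bar y,\lambda,\bar z,0)$ are primal and dual feasible for both pairs, with common value $F(\bar x,\bar y)$. If all $c_i\ge\kappa_i$, they are $K$-weakly efficient for the programs with $\lambda$ fixed.*

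*Proof.* The point $\bar x$ minimizes the finite convex function $\lambda^TF(\cdot,\bar y)$ on $C_1$. So there are $\bar z_i\in B_i$ with $\bar x^T\bar z_i=s(\bar x|B_i)$ such that $b=\sum_i\lambda_i[\nabla_xf_i(\bar x,\bar y)+\bar z_i]$ lies in $C_1^*$ and $\bar x^Tb=0$. Then $Q^M=Q^W=F(\bar x,\bar y)$. Symmetry gives $\bar w$, and Theorem 3.1 gives the last assertion. ■

Below a second threshold, the weighted dual objective is unbounded for every kernel of the given degree whose dual is feasible.

**Theorem 3.3.** (Unbounded Dual). *Let $f\in\mathcal P$, and let $(u^0,v,\lambda,z,r^0)$ be feasible for $(\mathbf{WD}_c)$. Assume that $\lambda^Tf(\cdot,v)$ has degree $\delta\ge4$ and that $\bar c=\max_ic_i<1-1/\delta$. Then $\lambda^TQ^W$ is unbounded above on the feasible solutions with these $v,\lambda,z$. If the given solution has $b=0$, the same holds for $\lambda^TQ^M$ in $(\mathbf{MD}_c)$.*

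*Proof.* Let $b^0$ be the vector $b$ of the given solution, and put
$$\phi(x)=\sum_{i=1}^k\lambda_i[f_i(x,v)+x^Tz_i-s(v|D_i)]-x^Tb^0.$$
Feasibility does not depend on $c$. So (3) and (4), used with the coefficients $\kappa_i$, show that $\phi$ is bounded below. A convex polynomial that is bounded below on a nonempty polyhedron attains its infimum there [5]. Let $x^0$ minimize $\phi$ on $\mathbb R^n$.

The leading form $\phi_\delta(h)=\lim_{t\to\infty}t^{-\delta}\phi(th)$ is convex, nonnegative and nonzero. Choose $h^0$ with $\phi_\delta(h^0)>0$, and put $\ell=\nabla\phi_\delta(h^0)/(\delta\phi_\delta(h^0))$. Euler's identity gives $\ell^Th^0=1$. By convexity, $h^0$ minimizes $\phi_\delta$ on the hyperplane $\ell^Th=1$.

For $t>0$ let
$$\mu(t)=\min\{\phi(u):\ell^T(u-x^0)=t\}.$$
Lemma 2.2, applied to $\phi(x^0+\cdot)$, gives
$$\phi(x^0)+\varepsilon_\delta\phi_\delta(h^0)t^\delta\le\mu(t)\le\phi(x^0+th^0).\tag{5}$$

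We use two facts of semialgebraic geometry (see [6]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t$ is given, for large $t$, by a convergent Puiseux series in $1/t$. Thus minimizers $u(t)$ can be chosen smoothly for large $t$. By (5), the series for $\mu$ has leading term $\beta t^\delta$ with $\beta>0$, and it can be differentiated term by term.

The gradient $\nabla\phi(u(t))$ is a multiple of $\ell$, and $\ell^Tu'(t)=1$. Hence
$$\nabla\phi(u(t))=\mu'(t)\ell,\qquad\nabla^2\phi(u(t))u'(t)=\mu''(t)\ell.$$
Take $u=u(t)$ and $r_i=-(\mu'/\mu'')u'(t)$ for all $i$. Then $b=b^0$, so this point is feasible, and
$$\lambda^TQ^W\ge\mu-\bar c\,\frac{\mu'^2}{\mu''}=\beta\Big(1-\frac{\bar c\,\delta}{\delta-1}+o(1)\Big)t^\delta\longrightarrow+\infty.$$
If $b^0=0$, these points are feasible for $(\mathbf{MD}_c)$ and $Q^M=Q^W$. ■

**Remark 3.2.** Theorem 3.3 applies to $c=e/2$ for every $\delta\ge4$. Its threshold is sharp. For $k=1$, $C_1=C_2=\mathbb R$, $B_1=D_1=\{0\}$ and $f=x^\delta-y^\delta$ with $\delta$ even, the dual values are $(1-c\delta/(\delta-1))u^\delta-v^\delta$. So $Q\le0\le P$ when $c\ge1-1/\delta$.

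## 4. Optimality of the Wolfe Type Pair

In this section $c_i=\kappa_i$. Fix $f^0\in\mathcal P$ and $(u,v)\in C_1\times C_2$. Let $\mathcal P^0$ consist of the kernels in $\mathcal P$ that have the same value and the same first and second derivatives at $(u,v)$ as $f^0$, mixed derivatives included.

For $\lambda\in\Lambda$ put
$$Q^*(\lambda)=\sup\{\lambda^TQ^W:(u,v,\lambda,z,r)\text{ satisfies (2)}\},$$
$$P^*(\lambda)=\inf\{\lambda^TP^W:(u,v,\lambda,w,p)\text{ satisfies (1)}\},$$
where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. These quantities are the same for all $f\in\mathcal P^0$. So are the functions
$$M_i(x)=L_i(x)+s(x|B_i)-s(v|D_i),$$
where $L_i$, $g_i$ and $H_i$ are as in (3). The Hessians may be singular.

**Lemma 4.1.**

(i) *Every $f\in\mathcal P^0$ satisfies $F_i(\cdot,v)\ge M_i$ for all $i$. For each $\bar x\in\mathbb R^n$, some $f\in\mathcal P^0$ satisfies $F(\bar x,v)=M(\bar x)$.*

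(ii) *$Q^*(\lambda)=\inf_{x\in C_1}\lambda^TM(x)$ for every $\lambda\in\Lambda$.*

*Proof.* (i) The inequality is (3). Let $q_i$ be the second order Taylor polynomial of $f_i^0$ at $(u,v)$. It is convex in $x$ and concave in $y$. Put $h=\bar x-u$ and $\rho_i=h^TH_ih$.

If $\rho_i=0$, take $f_i=q_i$. Otherwise put $t_i(x)=h^TH_i(x-u)/\rho_i$ and
$$f_i(x,y)=q_i(x,y)+\rho_i\Big[\omega_{d_i}(t_i(x))-\tfrac12t_i(x)^2\Big].$$
The added term is $O(|x-u|^3)$ near $u$ and does not depend on $y$. Moreover,
$$\nabla_{xx}f_i=\Big(H_i-\frac{H_ihh^TH_i}{\rho_i}\Big)+\omega_{d_i}''(t_i(x))\frac{H_ihh^TH_i}{\rho_i}\succeq0,$$
where the first bracket is positive semidefinite by the Cauchy-Schwarz inequality. Thus $f\in\mathcal P^0$. In both cases $f_i(\bar x,v)=f_i^0(u,v)+g_i^Th+\gamma_i\rho_i=L_i(\bar x)$.

(ii) By (4), $Q^*(\lambda)\le\inf_{C_1}\lambda^TM$, so we may assume that this infimum is finite. We use the following form of [17, Theorem 16.4]. Let $\phi_1,\dots,\phi_N$ be proper convex functions whose domains have a common relative interior point. If $\inf\sum_l\phi_l$ is finite, there are vectors $\eta_l$ with sum zero such that
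$$\inf_x\sum_l\phi_l(x)=\sum_l\inf_x[\phi_l(x)-\eta_l^Tx].$$

Apply this to the indicator of $C_1$, the functions $\lambda_is(\cdot|B_i)$ and the functions $\lambda_iL_i$. Every infimum on the right is finite. This forces the corresponding vectors to have the forms
$$-b\ \ (b\in C_1^*),\qquad\lambda_iz_i\ \ (z_i\in B_i),\qquad\lambda_i(g_i+H_ir_i).$$
The infima of the first two kinds are zero. Those of the third kind equal
$$\lambda_i[f_i^0(u,v)-u^T(g_i+H_ir_i)-\kappa_ir_i^TH_ir_i].$$
Since the vectors sum to zero, $(u,v,\lambda,z,r)$ satisfies (2). Adding the infima and subtracting $\sum_i\lambda_is(v|D_i)$ gives $\inf_{C_1}\lambda^TM=\lambda^TQ^W$. ■

For $\lambda\in\Lambda$ write
$$\underline V(f)=\sup_{y\in C_2}\inf_{x\in C_1}\lambda^TF(x,y),\qquad\overline V(f)=\inf_{x\in C_1}\sup_{y\in C_2}\lambda^TF(x,y).$$

**Theorem 4.1.** (Optimal Value Bounds). *Assume that $d_j\ge4$ for some $j$, and let $\lambda\in\Lambda$. Then, for both $V=\underline V$ and $V=\overline V$,*
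$$\inf_{f\in\mathcal P^0}V(f)=Q^*(\lambda),\qquad\sup_{f\in\mathcal P^0}V(f)=P^*(\lambda).$$

*Proof.* By Lemma 4.1, every $f\in\mathcal P^0$ satisfies
$$\overline V(f)\ge\underline V(f)\ge\inf_{x\in C_1}\lambda^TF(x,v)\ge Q^*(\lambda).$$

Let $\bar x\in C_1$, and take $f\in\mathcal P^0$ with $F(\bar x,v)=M(\bar x)$. The finite concave function $\lambda^TF(\bar x,\cdot)$ has a supergradient at $v$. So, for some $\beta\ge0$,
$$\lambda^TF(\bar x,y)\le\lambda^TM(\bar x)+\beta|y-v|,\qquad y\in\mathbb R^m.$$
For $\tau>0$, let $f^\tau$ be obtained by subtracting $\tau|y-v|^4$ from $f_j$. Then $f^\tau\in\mathcal P^0$ and
$$\overline V(f^\tau)\le\lambda^TM(\bar x)+\sup_{t\ge0}(\beta t-\lambda_j\tau t^4).$$
The last term tends to zero as $\tau\to\infty$. Taking the infimum over $\bar x$ and using Lemma 4.1(ii) proves the first equality. The second follows by symmetry. ■

Thus no bound that is valid on $\mathcal P$ and uses only second order data at $(u,v)$ improves on the Wolfe type pair. This includes bounds that use $\nabla_{xy}f$, which does not occur in the pair.

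There is a vector counterpart in which the weight is also optimized. Put
$$R(f)=\sup\{t:F(u,v)-te\in F(x,v)+K\text{ for some }x\in C_1\}.$$
Then $R(f)\ge0$, with equality exactly when $u$ is $K$-weakly efficient for $F(\cdot,v)$ on $C_1$. For $K=\mathbb R^k_+$ this is a merit function studied in [22].

**Theorem 4.2.** (Optimal Efficiency Bound). *Assume that $(\mathbf{WD}_c)$ has a feasible solution at $(u,v)$. Then*
$$\sup_{f\in\mathcal P^0}R(f)=\inf_{\lambda\in\Lambda}\,[\lambda^TF(u,v)-Q^*(\lambda)].$$

*Proof.* A vector $\xi$ satisfies $\xi-te\in K$ if and only if $\lambda^T\xi\ge t$ for all $\lambda\in\overline\Lambda$. Since $\overline\Lambda\subset\mathbb R^k_+$, Lemma 4.1(i) gives
$$\sup_{f\in\mathcal P^0}R(f)=\sup_{x\in C_1}\min_{\lambda\in\overline\Lambda}\lambda^T[F(u,v)-M(x)].$$
The function on the right is continuous, concave in $x$ and linear in $\lambda$, and $\overline\Lambda$ is compact and convex. By the minimax theorem [18], the right side equals $\min_{\overline\Lambda}\theta$, where
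$$\theta(\lambda)=\lambda^TF(u,v)-\inf_{x\in C_1}\lambda^TM(x).$$

The function $\theta$ is convex. By the assumption and Lemma 4.1(ii), it is finite at some $\lambda^1\in\Lambda$. Let $\lambda^0$ minimize it on $\overline\Lambda$. For $0<t\le1$, the point $(1-t)\lambda^0+t\lambda^1$ lies in $\Lambda$ and has value at most $(1-t)\theta(\lambda^0)+t\theta(\lambda^1)$. Hence $\inf_\Lambda\theta=\min_{\overline\Lambda}\theta$, and Lemma 4.1(ii) completes the proof. ■

**Remark 4.1.** Theorem 4.2 shows what is gained by the pooling in [12]. If all $B_i=\{0\}$, every value of $(\mathbf{WD}_c)$ at $(u,v)$ has the form $F(u,v)-te$. The infimum of these numbers $t$ is exactly the worst possible $R(f)$.

Unpooled objective vectors, as in [20], can be much farther from $F(u,v)$. Let $C_1=\mathbb R$, $K=\mathbb R^2_+$, $d_1=d_2=2$, $u=0$ and
$$f_1=\tfrac12(x-1)^2,\qquad f_2=\tfrac12(x/\epsilon-1)^2,\qquad\epsilon>0.$$
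Both objectives improve only if $0<x<2\epsilon$, so the pooled infimum is at most $2\epsilon$. However, the constraint $b=0$ forces $r_1\ge1$ or $r_2\ge\epsilon$. So one of the unpooled objectives $f_i(0)-\frac12r_i^2f_i''(0)$ lies at least $1/2$ below $f_i(0)$.

**Remark 4.2.** The Mond-Weir type pair is not optimal. Take $k=1$, $d_1=2$, $C_1=\mathbb R_+$, $B_1=\{0\}$, $f=\frac12(x+1)^2$ and $u=\epsilon>0$. The Mond-Weir constraints force $b=0$ and give the estimate $\frac12(1+\epsilon)^2$ for $R(f)$. The Wolfe type dual gives the exact value $\epsilon+\epsilon^2/2$.

## 5. Lower Bounds for Higher Order Duality

We now show that Section 4 does not extend to higher orders. It suffices to consider $k=1$, $B_1=D_1=\{0\}$, $u=0$ and kernels independent of $y$.

Let $d$ be even and $2\le\nu<d$. Let $J$ be a polynomial on $\mathbb R^n$ of degree at most $\nu$ with $\nabla^2J(0)\succ0$. Denote by $\mathcal C_\nu(J)$ the set of convex polynomials of degree at most $d$ whose Taylor polynomial of order $\nu$ at $0$ is $J$. The best estimate of the optimality gap that follows from these data is
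$$E_\nu(J)=\sup_{\phi\in\mathcal C_\nu(J)}\Big[\phi(0)-\inf_{x\in C_1}\phi(x)\Big].$$

Ahmadi et al. [2, Lemma 3] make a Taylor polynomial convex by adding a large multiple of a power of the norm. We need a version that leaves one line almost unchanged.

**Lemma 5.1.** *The set $\mathcal C_\nu(J)$ is nonempty. Let $h\ne0$, and let $\psi$ be a convex polynomial on $\mathbb R$ of degree at most $d$ with*
$$\psi(t)-J(th)=O(t^{\nu+1})\qquad(t\to0).\tag{6}$$
*Then for every $\epsilon>0$ there is $\phi\in\mathcal C_\nu(J)$ with $\phi(th)=\psi(t)+\epsilon t^d$ for all $t$.*

*Proof.* Choose linear coordinates $x=(t,\xi)$ in which $h=(1,0)$. For $\tau\ge1$ put
$$\chi(x)=J(t,\xi)+\psi(t)-J(t,0),\qquad\phi(x)=\chi(x)+\epsilon(t^2+\tau|\xi|^2)^{d/2}.$$
This $\phi$ has the required degree, Taylor polynomial and restriction. We show that it is convex for large $\tau$.

The entries of $S(\sigma,x)=\sigma^{d-2}\nabla^2\chi(x/\sigma)$ are forms of degree $d-2$ in $(\sigma,x)$. Set
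$$S_\tau(\sigma,x)=S(\sigma,x)+\epsilon d\,(t^2+\tau|\xi|^2)^{d/2-1}\begin{pmatrix}1&0\\0&\tau I\end{pmatrix}.$$
Direct differentiation gives $\nabla^2\phi(x)\succeq S_\tau(1,x)$. The matrices $S_\tau$ are nondecreasing in $\tau$. At each point of the unit sphere in $(\sigma,x)$ they are positive definite for large $\tau$, by the following three cases.

(a) If $\xi\ne0$, the least eigenvalue of the added matrix tends to infinity, because $d\ge4$.

(b) Suppose that $\xi=0$ and $t\ne0$. The first diagonal entry of $S$ is $\sigma^{d-2}\psi''(t/\sigma)\ge0$, where the case $\sigma=0$ follows by continuity. So the first diagonal entry of $S_\tau$ is positive. The first row of $S_\tau$ does not depend on $\tau$, while the lower block contains the term $\tau\epsilon d\,t^{d-2}I$. The Schur complement is therefore positive definite for large $\tau$.

(c) If $x=0$, then $S_\tau=\nabla^2J(0)\succ0$.

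The increasing open sets $\{S_\tau\succ0\}$ thus cover the sphere. By compactness, one of them contains it. Homogeneity then gives $S_\tau(1,x)\succ0$ for all $x$, so $\phi$ is convex.

The same argument, with only the cases $x\ne0$ and $x=0$, shows that $J+\tau|x|^d\in\mathcal C_\nu(J)$ for large $\tau$. ■

**Corollary 5.1.** *$E_\nu(J)$ is the supremum of $\psi(0)-\psi(1)$ over all $h\in C_1\setminus\{0\}$ and all convex polynomials $\psi$ of degree at most $d$ satisfying* (6). *In particular, if $d=4$ and $J(x)=g^Tx+\frac12x^THx+T(x)$ with $T$ a cubic form, then*
$$E_3(J)=-\inf_{h\in C_1\setminus\{0\}}\Big[J(h)+\frac{3T(h)^2}{4h^THh}\Big].$$

*Proof.* One inequality follows by restricting $\phi$ to lines. The other follows from Lemma 5.1 as $\epsilon\to0$. For $d=4$, the polynomial $J(th)+\beta t^4$ is convex if and only if $\beta\ge3T(h)^2/(4h^THh)$. ■

**Definition 5.1.** A number $q$ is a *Lagrangian bound of order $\nu$* for $J$ if there is $b\in C_1^*$ such that
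$$\phi(x)-b^Tx\ge q\qquad\text{for all }x\in\mathbb R^n\text{ and all }\phi\in\mathcal C_\nu(J).$$

Such a bound gives the estimate $J(0)-q\ge E_\nu(J)$. By (3) and (4), the values at $u=0$ of the Wolfe type dual with coefficient $\kappa(d)$ are Lagrangian bounds of order two. By Theorem 4.2, the infimum of their estimates is $E_2(J)$.

**Theorem 5.1.** (Failure of Lagrangian Bounds). *Let $d$ be even, $3\le\nu<d$ and $C_1=\mathbb R^2_+$. For $\Gamma>0$ put*
$$J(x)=-x_1-x_2+\tfrac12|x|^2+\Gamma(x_1+x_2)(x_1+2x_2)(2x_1+x_2).$$
*Then $E_\nu(J)\le(\varepsilon_d\Gamma)^{-1/2}$, whereas every Lagrangian bound $q$ of order $\nu$ satisfies $J(0)-q\ge1/10$.*

*Proof.* Let $\phi\in\mathcal C_\nu(J)$, $x\in\mathbb R^2_+$ and $\sigma=x_1+x_2$. The cubic part of $J$ is at least $\Gamma\sigma^3$ at $x$. So Lemma 2.2 gives
$$-\phi(x)\le\sigma-\varepsilon_d\Gamma\sigma^3\le(\varepsilon_d\Gamma)^{-1/2}.$$

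Now let $q$ be a Lagrangian bound with multiplier $b\in\mathbb R^2_+$, and put $\eta=(1,1)^T+b$. The cubic part of $J$ vanishes at $(2,-1)^T$ and at $(-1,2)^T$. These vectors have sum $(1,1)^T$, so one of them, say $h$, satisfies $\eta^Th\ge1$.

The function $\psi(t)=J(th)$ is a convex quadratic. By Lemma 5.1, for every $\epsilon>0$ and $t\ge0$,
$$q\le J(th)+\epsilon t^d-tb^Th\le-t+\tfrac52t^2+\epsilon t^d.$$
Taking $t=1/5$ and letting $\epsilon\to0$ gives $q\le-1/10$. ■

The next theorem applies to every estimate computable in polynomial time, whatever the form of the dual.

**Theorem 5.2.** (Inapproximability). *Fix an even $d$, an order $3\le\nu<d$ and a positive integer $\alpha$, and let $C_1=\mathbb R^n_+$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial time algorithm which, given $n$ and a rational polynomial $J$ of degree at most $\nu$ with $\nabla^2J(0)=I$, returns a number $\widehat E$ such that*
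$$E_\nu(J)\le\widehat E\le2^{n^\alpha}E_\nu(J).$$
*If $4\le\nu<d$, the same holds for $C_1=\mathbb R^n$.*

*Proof.* Let $G$ be a graph on $n$ vertices with adjacency matrix $A$, and let $2\le j\le n$. It is NP-complete to decide whether $G$ has a stable set of size $j$. Write $\mathbf 1=(1,\dots,1)^T\in\mathbb R^n$ and
$$W(x)=j\,x^T(I+A)x-(\mathbf 1^Tx)^2.$$
If $h$ is the incidence vector of a stable set of size $j$, then $W(h)=0$.

By the theorem of Motzkin and Straus [15], the minimum of $x^T(I+A)x$ on the standard simplex is the reciprocal of the largest size of a stable set. So, if there is no stable set of size $j$,
$$W(x)\ge\Big(\frac j{j-1}-1\Big)(\mathbf 1^Tx)^2\ge\frac{(\mathbf 1^Tx)^2}n,\qquad x\in\mathbb R^n_+.\tag{7}$$

Fix an integer $N\ge1/\varepsilon_d$. Put $\Gamma=Nn^38^{n^\alpha+1}$ and
$$J(x)=-\mathbf 1^Tx+\tfrac12|x|^2+\Gamma\,T(x),$$
where
$$T(x)=(\mathbf 1^Tx)W(x)\ \text{ if }C_1=\mathbb R^n_+,\qquad T(x)=W(x_1^2,\dots,x_n^2)\ \text{ if }C_1=\mathbb R^n.$$
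In each case $J$ has degree at most $\nu$ and can be written down in polynomial time.

Suppose that $G$ has a stable set of size $j$, with incidence vector $h$. Then $T(h)=0$, so $J(th)=-jt+jt^2/2$ is convex. Corollary 5.1 gives $E_\nu(J)\ge j/2\ge1$.

Suppose that $G$ has no such set, and let $\phi\in\mathcal C_\nu(J)$ and $x\in C_1$. If $C_1=\mathbb R^n_+$, put $\sigma=\mathbf 1^Tx$. Lemma 2.2 with $l=3$ and (7) give
$$-\phi(x)\le\sigma-\frac{\varepsilon_d\Gamma}n\sigma^3\le\Big(\frac n{\varepsilon_d\Gamma}\Big)^{1/2}\le2^{-n^\alpha-1}.$$
If $C_1=\mathbb R^n$, Lemma 2.2 with $l=4$ and (7) give
$$-\phi(x)\le\sqrt n\,|x|-\frac{\varepsilon_d\Gamma}n|x|^4\le\frac n{(\varepsilon_d\Gamma)^{1/3}}\le2^{-n^\alpha-1}.$$
In both cases $E_\nu(J)\le2^{-n^\alpha-1}$.

Thus $\widehat E\ge1$ if the stable set exists, and $\widehat E\le1/2$ otherwise. ■

**Remark 5.1.** On $\mathbb R^n_+$, the range $3\le\nu<d$ cannot be enlarged unless $\mathrm P=\mathrm{NP}$. For $\nu=2$, Section 4 reduces $E_2(J)$ to a convex quadratic program. For $\nu\ge d$, the data determine the convex polynomial, whose minimum can be approximated to any additive accuracy in polynomial time [19, Corollary 1.2]. We do not settle the approximability of $E_3$ for $C_1=\mathbb R^n$.

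## 6. Special Cases

(1) If all $d_i=2$, then $\kappa_i=1/2$, and Theorem 4.2 applies to the Wolfe type dual of [12] without modification. For $d_i=4,6,8$ the least admissible coefficients are $3/2$, $3$ and $5$.

(2) Let $k=1$, $C_1=\mathbb R^n$, $C_2=\mathbb R^m_+$ and $B_1=D_1=\{0\}$. Let $f$ be the Lagrangian of a program whose objective and inequality constraints are convex polynomials of degree at most $d$, with $d$ even. Then $(\mathbf{WD}_c)$ is Mangasarian's second order dual [13] with $1/2$ replaced by $c$. It satisfies weak duality for $c\ge d(d+2)/16$, with no restriction on the direction $r$.

(3) If there are no constraints in (2), and the objective $\phi$ has $\nabla^2\phi(u)\succ0$, then
$$\phi(u)-\min\phi\le\frac{d(d+2)}{16}\,\nabla\phi(u)^T[\nabla^2\phi(u)]^{-1}\nabla\phi(u).$$
By Lemma 4.1, for every prescribed gradient and positive definite Hessian at $u$, some such $\phi$ attains equality.

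(4) If $K=\mathbb R^k_+$, $C_1=\mathbb R^n$, $B_i=\{0\}$, $d_i=2$ and $H_i\succ0$ for all $i$, the number in Theorem 4.2 is the negative of the optimal value of the Newton subproblem of Fliege et al. [9].

(5) If $m=n$, $C_1=C_2$, $B_i=D_i$ and $f(x,y)=-f(y,x)$, then $\tilde f=f$. Both pairs are then self dual for every $c$.
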